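# Linear Rectification of Conformity Scores: Beating the Pinball Bound Is NP-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Rectified conformal prediction fits a conditional quantile of the conformity score by pinball regression and then calibrates it. Suppose the scores lie in $[0,1]$, their conditional CDFs are $D$-Lipschitz, and the best linear fit has excess pinball risk $A$. The analysis of Plassier et al. (2025) then gives a mean absolute conditional coverage error of at most $\sqrt{2DA}$, up to sampling terms. We show that this bound, including its constant, is a computational threshold. For $D\ge4$ and small $A$, it is NP-hard to beat it by any fixed factor with a threshold that is an arbitrary function of a fixed number of linear forms in the features. This holds even when exhaustive search reaches error $O(A)$ from a sample of size linear in the dimension. For thresholds of arbitrary form, we prove the same bound against statistical query algorithms whose accuracy corresponds to subquadratic sample sizes. A weaker bound excludes constant-factor oracle inequalities for all polynomial statistical query algorithms. A kernel method shows that the sharp bound needs some restriction on the threshold or on the sample size.

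## 1 Introduction

A prediction set is most useful when its coverage holds at the input in hand. Conformal prediction guarantees coverage only on average over inputs, and no informative method can guarantee it conditionally for every distribution (Vovk, 2012; Barber et al., 2021). Practical methods therefore fit a threshold for the score from a model class and aim for approximate conditional coverage.

Rectified conformal prediction (RCP; Plassier et al., 2025) fits this threshold, the *rectifier*, with the pinball loss. Its authors bound the coverage error by the square root of the excess pinball risk. The square root is costly when the class is slightly wrong. If a bounded member of the class has coverage error $\delta$, the resulting guarantee is of order $\sqrt\delta$, however many observations are available.

Later work replaces the pinball loss by objectives closer to conditional coverage (Chen & Li, 2026; Bao et al., 2026). There is statistical room for this, since exhaustive search achieves $O(\delta)$. We ask how much of that room an efficient algorithm can use.

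The **contributions** are the following. The lower bounds assume $D\ge4$ and a sufficiently small approximation error.

- It is NP-hard to improve the pinball bound by any fixed factor, even when the class contains a rectifier whose error has the order of the square of that bound (Theorem 1). The result covers every training objective and score transformation, provided the final threshold depends on a fixed number of linear forms in the features.
- For thresholds of arbitrary form, the same sharp bound holds against statistical query algorithms at subquadratic sample sizes (Theorem 2). At every polynomial budget, such algorithms still lose a power of $D/\delta$ (Theorem 3).
- Under polynomial norm bounds, a polynomial-kernel rectifier with a larger polynomial sample beats the sharp bound on our instances (Proposition 2). The restrictions in Theorems 1 and 2 therefore cannot both be dropped.

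## 2 Background

**Rectified conformal prediction.** Fix $\alpha\in(0,1)$ and write $p=1-\alpha$. Let $S$ be the score of a pair $(X,Y)$ on the scale used for quantile regression, denoted $V_\varphi(X,Y)$ by Plassier et al. (2025). Let $H_x$ be its CDF given $X=x$, and let $\tau_\star(x)$ be its conditional $p$-quantile.

A *threshold* is a measurable function $T:\mathcal X\to[-\infty,\infty]$. Its prediction set contains the responses with score at most $T(x)$. We measure its conditional coverage error by

$$
\epsilon_T(x)=H_x(T(x))-p,\qquad \mathcal E(T)=\mathbb E_X|\epsilon_T(X)|,\qquad \mathcal M(T)=\mathbb E_X\,\epsilon_T(X)^2 .
$$

RCP fits a rectifier $\hat\tau$ on $m$ observations. It then computes a conformal quantile $Q$ of the rectified scores on $n\ge1/\alpha$ further observations. All observations are i.i.d. With the additive transformation, which we use for upper bounds, the final threshold is $T=\hat\tau+Q$. With any other transformation, $T(x)$ is still a function of $\hat\tau(x)$ and $Q$.

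**The pinball bound.** Let $\rho(u)=pu_++\alpha(-u)_+$. The excess pinball risk of $\tau$ is

$$
\mathcal A(\tau)=\mathbb E[\rho(S-\tau(X))-\rho(S-\tau_\star(X))]
=\mathbb E_X\int_{\tau_\star(X)}^{\tau(X)}(H_X(t)-p)\,dt. \tag{1}
$$

When every $H_x$ is $D$-Lipschitz, Plassier et al. (2025, Appendix B.6) prove a pointwise inequality that integrates to

$$
\mathcal E(\tau)^2\le\mathcal M(\tau)\le2D\,\mathcal A(\tau). \tag{2}
$$

The proof of their integrated coverage bound (Appendix B.8) shows that the RCP threshold satisfies

$$
\mathbb E[\mathcal E(T)\mid\hat\tau]\le\mathcal E(\hat\tau)+|\mathbb E_X\epsilon_{\hat\tau}(X)|+r_n,
\qquad r_n=\frac1{n+1}+\frac1{2\sqrt{n+2}}. \tag{3}
$$

## 3 Rectification with a Misspecified Class

**H1.** The score lies in $[0,1]$ and every $H_x$ is $D$-Lipschitz. The class is $\mathcal T=\{\theta^\top\Phi:\theta\in\mathbb R^d\}$, where $\Phi$ is an integrable feature map with first coordinate $1$.

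Let $\mathcal T_0$ consist of the $\tau\in\mathcal T$ with $\tau(X)\in[0,1]$ almost surely. We use three measures of misspecification:

$$
A=\inf_{\tau\in\mathcal T}\mathcal A(\tau),\qquad
\delta=\inf_{\tau\in\mathcal T_0}\mathcal E(\tau),\qquad
\mathcal M_\star=\inf_{\tau\in\mathcal T_0}\mathcal M(\tau).
$$

By (1) and the monotonicity of $H_x$, we have $A\le\delta$. If the conditional densities are at least $\lambda$ on $[0,1]$, then using $dt\le dH_x(t)/\lambda$ in (1) gives $A\le\mathcal M_\star/(2\lambda)$.

**Two benchmarks.** The following bounds use standard arguments and describe the gap that we study.

**Proposition 1.** *Assume **H1** and $m\ge d$. There is an absolute constant $C$ with the following properties.*

*(i) Any minimizer $\hat\tau$ of the empirical pinball risk over $\mathcal T$ satisfies $\mathbb E\,\mathcal M(\hat\tau)\le2DA+CD\sqrt{d/m}$. Its RCP threshold satisfies*

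$$
\mathbb E\,\mathcal E(T)\le\sqrt{2DA}+C\sqrt D\,(d/m)^{1/4}+r_n .
$$

*(ii) There is a rectifier in $\mathcal T$, obtained by exhaustive search, whose RCP threshold satisfies*

$$
\mathbb E\,\mathcal E(T)\le6\delta+C\sqrt{d/m}+r_n .
$$

The proof is in Appendix A.1. The estimator in (i) is a linear program. When $\delta$ and $A$ have the same order and $D$ is fixed, the leading term in (ii) has the order of the square of that in (i).

**A family of competing thresholds.** A *$J$-index threshold* has the form

$$
T(x)=g\big(\theta_1^\top\Phi(x),\dots,\theta_J^\top\Phi(x)\big),
$$

where $g:\mathbb R^J\to[-\infty,\infty]$ is any measurable function.

**Example 1.** RCP with $\hat\tau\in\mathcal T$ returns a $1$-index threshold. This holds for every loss, penalty, reweighting and score transformation.

**Example 2.** Let $\hat\tau$ be a feedforward network on $\Phi(x)$ whose first layer has $J$ units. Then RCP returns a $J$-index threshold, whatever the later layers are. The rectifier in the experiments of Plassier et al. (2025) has this architecture with $J=100$.

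## 4 Construction of Hard Instances

All our instances use the same two conditional score laws. A sign $\sigma(X)\in\{-1,1\}$ selects between them, and the difficulty lies in fitting that sign.

**H2.** $D\ge4$ and $0<\kappa\le\frac14\min\{\alpha,1-\alpha\}$. We write $h=\kappa/D$, so that $h\le1/32$.

**Two score laws.** For $\sigma=\pm1$, let $H^\sigma$ be the CDF on $[0,1]$ whose density is

- $D$ on $[\frac12-h,\frac12+h]$;
- $\kappa$ on the rest of $[\frac14,\frac34]$;
- constant on each outer quarter, with the constants chosen so that $H^\sigma(\frac12)=p-\sigma\kappa$.

The $p$-quantile of $H^\sigma$ is $\frac12+\sigma h$. Write $\operatorname{err}_\sigma(t)=|H^\sigma(t)-p|$.

**Lemma 1.** *Assume **H2**. Let $\Phi$ be as in **H1**, let $\sigma=\sigma(X)$ satisfy $\mathbb E[\sigma\Phi(X)]=0$, and let $H_x=H^{\sigma(x)}$.*

*(a) **H1** holds, the conditional densities lie in $[\kappa,D]$, and $\sqrt{2DA}=\kappa$.*

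*(b) For every $t\in[-\infty,\infty]$, we have $\operatorname{err}_+(t)+\operatorname{err}_-(t)\ge2\kappa$.*

*(c) Let $u\in\mathcal T$ satisfy $|u(X)|\le\frac14$ almost surely, and put $\eta=\mathbb P(\sigma u(X)<h)$. Then $\tau_0=\frac12+u$ belongs to $\mathcal T_0$, and*

$$
\mathcal E(\tau_0)\le\tfrac52\kappa\eta,\qquad \mathcal M(\tau_0)\le\tfrac{45}8\kappa^2\eta .
$$

The proof is in Appendix A.2. By (b), a threshold independent of $\sigma$ has error at least $\kappa$, which is exactly the pinball bound. By (c), the class achieves error $O(A)$ if a bounded linear form predicts $\sigma$ with margin $h$ outside an event of probability $O(h)$.

**A centered law that is almost always positive.** Put $s=15h$. Let $c$ take the values $s/10$, $-1/10$ and $2/10$ with probabilities proportional to

$$
1,\qquad \frac{4s-s^3}{3},\qquad \frac{s-s^3}{6}.
$$

Direct computation gives $\mathbb Ec=\mathbb Ec^3=0$. Let $\nu$ be the law of $c+U$, where $U$ is independent and uniform on $[-h/2,h/2]$. For $\xi\sim\nu$,

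$$
\mathbb E\xi=\mathbb E\xi^3=0,\qquad |\xi|\le\tfrac14,\qquad \mathbb P(\xi<h)\le 4s/3=20h. \tag{4}
$$

Since $h\le1/32$, the supports of $\xi$ and $-\xi$ are disjoint.

A single variable $\sigma\xi$ thus predicts $\sigma$ with the required margin and failure probability. A sum of many such variables with small weights is nearly a centered Gaussian and carries almost no information about $\sigma$. Our reduction restricts the admissible weights so that concentrating them amounts to solving an NP-hard problem.

## 5 Related Work

**Conditional coverage.** Kiyani et al. (2024) bound the mean squared coverage error by the excess pinball risk, and Plassier et al. (2025) give the pointwise version. Chen & Li (2026) note that the bound can be loose and weight the loss by an estimated density. Bao et al. (2026) obtain a constant-factor oracle inequality for $\mathcal M$. Their guarantee concerns the solution of a nonconvex minimax problem with a sufficiently rich class of test functions. Areces et al. (2024) and Isaev et al. (2026) prove statistical lower bounds for threshold calibration. Those bounds vanish as the sample grows, whereas the obstruction in Theorem 1 persists at every polynomial sample size. We know of no earlier computational lower bound matching (2).

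**Agnostic learning of halfspaces.** Fitting a noisy halfspace is NP-hard (Guruswami & Raghavendra, 2009; Feldman et al., 2012). Related results allow functions of several halfspaces or polynomial thresholds as outputs (Khot & Saket, 2011; Bhattacharyya et al., 2018). Daniely (2016) and Diakonikolas, Kane & Manurangsi (2019) prove conditional hardness for approximation factors that are subpolynomial in the inverse Euclidean margin.

Matching $\sqrt{D\delta}$ requires a noise rate *proportional* to the margin, measured against the supremum of the linear form on the data. The results above do not provide this. Daniely et al. (2014) obtain a nearly proportional rate against methods that minimize a convex surrogate.

Our reduction uses Smooth Label Cover (Khot, 2002) and the subspace encoding and decoding of Guruswami et al. (2016) and Briët et al. (2017). We combine these with the laws of Section 4, a test on both endpoints of an edge, and label lists defined by leverage scores. The last two allow several linear forms to be decoded together.

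**Statistical queries.** Theorem 2 uses the hidden-direction construction of Diakonikolas et al. (2017). Square-root barriers at subquadratic sample sizes are known for parameter estimation in robust regression (Diakonikolas, Kong & Stewart, 2019; Adil et al., 2026). Theorem 3 uses interpolation of parity on the central Hamming weights, as in Daniely (2016) and Alman & Williams (2017), and tracks the size of the interpolant.

## 6 Theoretical Limits

**Theorem 1.** *Fix rational $\alpha,D,\kappa$ satisfying **H2**, an integer $J\ge1$ and $\varepsilon\in(0,1)$. There is a polynomial-time map from 3SAT formulas to explicit descriptions of a feature map and a law of $(X,S)$. Every resulting instance satisfies **H1**, has conditional densities in $[\kappa,D]$, and has $\sqrt{2DA}=\kappa$. Moreover:*

*(Yes) If the formula is satisfiable, then $\delta\le200A$ and $\mathcal M_\star\le225\kappa^3/D$.*

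*(No) Otherwise, every $J$-index threshold satisfies $\mathcal E(T)\ge(1-\varepsilon)\sqrt{2DA}$.*

A *polynomial-time $J$-index learner* is a randomized algorithm that receives $\Phi$, draws observations, and returns a $J$-index threshold. The output consists of rational coefficients and a circuit for $g$. Real inputs are read through their leading binary digits. The polynomial may depend on $\alpha,D,\kappa,J$ and $\varepsilon$.

**Corollary 1.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, for any parameters as in Theorem 1, no polynomial-time $J$-index learner satisfies*

$$
\mathbb E\,\mathcal E(T)\le(1-\varepsilon)\sqrt{2DA}
$$

*on all instances with the properties stated for the Yes case.*

The proofs are in Appendices A.3 and A.4. Neither statement requires the threshold to be marginally valid.

On Yes instances, $\sqrt{D\delta}\le10\kappa$. With $\lambda=\kappa$, they also satisfy $(D/\lambda)\mathcal M_\star\le225\kappa^2$. Together with Section 3 and $\mathcal E^2\le\mathcal M$, this gives the following comparison, with sampling terms omitted.

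| Criterion | Pinball regression attains | Polynomial-time $J$-index learners cannot guarantee |
|---|---|---|
| $\mathcal E$ in terms of $A$ | $\sqrt{2DA}$ | $(1-\varepsilon)\sqrt{2DA}$, even if $\delta\le200A$ |
| $\mathcal E$ in terms of $\delta$ | $\sqrt{2D\delta}$ | $\sqrt{D\delta}/11$ |
| $\mathcal M$, densities in $[\lambda,D]$ | $(D/\lambda)\mathcal M_\star$ | $(D/\lambda)\mathcal M_\star/250$ |

The promise $\delta\le200A$ is the strongest possible up to its constant, because $A\le\delta$ always holds.

**Thresholds of arbitrary form.** A *$(q,\omega)$ statistical query (SQ) learner* (Kearns, 1998) adaptively chooses at most $q$ functions $\phi(x,s)$ with values in $[-1,1]$. For each, an oracle returns a number within $\omega$ of $\mathbb E\phi(X,S)$. The learner may randomize, has unlimited computation, and may output any threshold. Answering a query from data takes about $\omega^{-2}$ observations, so this quantity plays the role of the sample size.

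**Theorem 2.** *Assume **H2** and fix $\varepsilon,c\in(0,1)$. Let $d$ be sufficiently large and let $\Phi(x)=(1,x)$ on $\mathbb R^{d-1}$. For every $(\exp(d^{c/2}),d^{-1+c})$ SQ learner, there are a law satisfying **H1** and a valid oracle such that*

$$
\sqrt{2DA}=\kappa,\qquad \delta\le100A,\qquad \mathbb E\,\mathcal E(T)\ge(1-\varepsilon)\sqrt{2DA}.
$$

This tolerance corresponds to $d^{2-2c}$ observations. On the same laws, exhaustive search reaches error $O(A)$ from $O(d/A^2)$ observations.

**Theorem 3.** *Fix an integer $r\ge1$, $D\ge4$ and $\delta_0>0$ with $D/\delta_0\ge(25r)^2$. Put $\beta_r=1/(1+8r\log(8er))$. For arbitrarily large $d$, there is a feature map with the following property. For every $(d^r,d^{-r})$ SQ learner, there are a law satisfying **H1** with $\delta\le\delta_0$ and a valid oracle such that*

$$
\mathbb E\,\mathcal E(T)\ge\tfrac17\min\big\{\alpha,\ 1-\alpha,\ \delta_0(D/\delta_0)^{\beta_r}\big\}.
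$$

Thus no SQ learner with a fixed polynomial budget guarantees an error of order $\delta\,\mathrm{polylog}(1/\delta)$, even for $D=4$. Both theorems are proved in Appendix A.5.

**What a richer rectifier can gain.** The next result combines defensive forecasting (Vovk et al., 2005) with polynomial approximation of the sign function, which Birnbaum & Shalev-Shwartz (2012) use for classification.

**Proposition 2.** *Assume **H1** and fix an odd integer $k\ge1$. Let $\tau_0=\theta_0^\top\Phi\in\mathcal T_0$, and suppose that $\|\theta_0\|_2\le M$ and $\mathbb E\|\Phi(X)\|_2^{4k}\le M^{4k}$. There is a randomized rectifier, computable in polynomial time without knowing $\theta_0$, such that*

$$
\mathbb E\,\mathcal E(\hat\tau)\le6b_m+\sqrt{5Db_m/k},\qquad b_m=\mathcal E(\tau_0)+C_kM^{4k}/\sqrt m ,
$$

*where $C_k$ depends only on $k$.*

The proof is in Appendix A.6. By (3), calibration at most doubles this bound and adds $r_n$.

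The Yes instances of Theorem 1 and the instances of Theorem 2 have $M=O(\sqrt d)$. When $\kappa/D$ is small and $k$ is a large constant, polynomially many observations therefore give error below $\frac12\sqrt{2DA}$ on them. For fixed $k$, the guarantee still has order $\sqrt{D\delta}$.

## 7 Conclusion

For rectifiers that use a fixed number of linear forms, the pinball bound behind RCP is the best worst-case guarantee available in polynomial time, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The class may contain a quadratically better rectifier, and a linear number of observations may suffice to find one, yet no efficient training objective closes the gap.

For unrestricted thresholds and large polynomial samples, our bounds do not match. Whether the exponent $1/2$ of $\delta$ can be increased in that regime remains open. Theorem 3 shows that it cannot reach $1$ in the SQ model.

## A Proofs

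### A.1 Proof of Proposition 1

Let $P_m$ be the empirical measure of the fitting sample. Let $Z$ be the supremum of $|P_m-P|$ over intersections of at most two open or closed halfspaces in the variable $(\Phi(X),S)$. This class has VC dimension $O(d)$, so $\mathbb EZ\le C\sqrt{d/m}$ (Devroye & Lugosi, 2001, Chapters 3 and 4).

*Part (i).* Let $\bar\tau$ be $\hat\tau$ clipped to $[0,1]$. Clipping leaves the coverage unchanged and does not increase the loss. Also,

$$
\rho(S-\bar\tau(X))=\int_0^1\big[p\,\mathbf 1\{\hat\tau(X)\le t<S\}+\alpha\,\mathbf 1\{S\le t<\hat\tau(X)\}\big]\,dt .
$$

Hence $P\rho(S-\bar\tau)\le P_m\rho(S-\tau)+Z$ for every $\tau\in\mathcal T$. Taking expectations gives $\mathbb E\mathcal A(\bar\tau)\le A+\mathbb EZ$, and (2) gives the first claim.

Optimality in the intercept implies $P_m(S<\hat\tau)\le p\le P_m(S\le\hat\tau)$. Thus $|\mathbb E_X\epsilon_{\hat\tau}|\le Z$. The second claim follows from (3), Jensen's inequality and $D\ge1$.

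*Part (ii).* We apply the minimum-distance argument (Devroye & Lugosi, 2001, Chapter 6) to a version of regression depth (Rousseeuw & Hubert, 1999). Set

$$
W(\tau)=\sup_{\tau'\in\mathcal T}\big|P[\operatorname{sign}(\tau')(\mathbf 1\{S\le\tau\}-p)]\big|\le\mathcal E(\tau).
$$

Its empirical version takes finitely many values and is uniformly within $4Z$ of $W$. Let $\tilde\tau$ minimize the empirical version over $\mathcal T$. For any $\tau\in\mathcal T$, monotonicity of $H_x$ gives

$$
\mathbb E_X|\epsilon_{\tilde\tau}-\epsilon_\tau|
=\mathbb E_X[\operatorname{sign}(\tilde\tau-\tau)(\epsilon_{\tilde\tau}-\epsilon_\tau)]
\le W(\tilde\tau)+W(\tau)\le2\mathcal E(\tau)+8Z .
$$

So $\mathcal E(\tilde\tau)\le3\delta+8Z$, and (3) completes the proof. ∎

### A.2 Proof of Lemma 1

*(a)* Each outer quarter has mass at least $\min\{p,\alpha\}-\frac94\kappa\ge\frac74\kappa$ and at most $1$. Its density therefore lies in $[7\kappa,4]\subset[\kappa,D]$.

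The conditional pinball risk is convex and has derivative $-\sigma\kappa$ at $\frac12$. For every $u\in\mathcal T$,

$$
\mathcal A(\tfrac12+u)\ge\mathcal A(\tfrac12)-\kappa\,\mathbb E[\sigma u(X)]=\mathcal A(\tfrac12).
$$

By (1), $A=\mathcal A(\frac12)=Dh^2/2=\kappa^2/(2D)$.

*(b)* On $[\frac14,\frac34]$ we have $H^--H^+=2\kappa$. To the left of this interval, $H^+\le p-2\kappa$. To its right, $H^-\ge p+2\kappa$.

*(c)* For $|u|\le\frac14$, the definition of the density gives

$$
\operatorname{err}_\sigma(\tfrac12+u)\le2\kappa\,\mathbf 1\{\sigma u<h\}+\kappa|u|\le\tfrac94\kappa .
$$

Since $\mathbb E[\sigma u(X)]=0$, we have $\mathbb E|u(X)|=2\,\mathbb E(-\sigma u(X))_+\le\eta/2$. Hence $\mathcal E(\tau_0)\le\frac52\kappa\eta$ and $\mathcal M(\tau_0)\le\frac94\kappa\,\mathcal E(\tau_0)$. ∎

### A.3 Proof of Theorem 1

**The source of hardness.** A Label Cover instance consists of a regular graph with vertex set $\mathsf V$ and, for each edge $e$ and endpoint $v$, a map $\pi_{e,v}:[R]\to[R']$. A labeling $\ell:\mathsf V\to[R]$ satisfies $e=\{v,w\}$ if $\pi_{e,v}(\ell(v))=\pi_{e,w}(\ell(w))$. We use the following result of Guruswami et al. (2016), also stated in Briët et al. (2017).

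**Smooth Label Cover theorem.** *For every $s_0>0$ there is an integer $t_0$ with the following property. For every $\gamma>0$, there are integers $R,R'$ and a polynomial-time reduction from 3SAT to Label Cover such that:*

1. *a satisfiable formula gives an instance in which some labeling satisfies every edge;*
2. *an unsatisfiable formula gives an instance in which every labeling satisfies at most a fraction $s_0$ of the edges;*
3. *every fiber $\pi_{e,v}^{-1}(j)$ has at most $t_0$ elements;*
4. *for each vertex $v$ and labels $i\ne i'$, at most a fraction $\gamma$ of the edges at $v$ have $\pi_{e,v}(i)=\pi_{e,v}(i')$.*

We will use that $t_0$ does not depend on $\gamma$.

**Flat subspaces hide the sign.** Call a subspace $U\subset\mathbb R^N$ *$\mu$-flat* if $\|a\|_\infty\le\mu\|a\|_2$ for all $a\in U$. Because the link $g$ is arbitrary, we need a central limit theorem in total variation.

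**Lemma 2.** *For every $J$ and $\varepsilon'>0$ there is $\mu>0$, depending also on $\nu$, with the following property. Let $U\subset\mathbb R^N$ be $\mu$-flat with $\dim U\le J$, and let $Z$ be the orthogonal projection of $\xi\sim\nu^{\otimes N}$ onto $U$. Then the laws of $Z$ and $-Z$ are within $\varepsilon'$ in total variation.*

*Proof.* It suffices to show that the distance tends to zero along every sequence of $\mu$-flat subspaces with $\mu\to0$ and fixed dimension $j\in\{1,\dots,J\}$. In an orthonormal basis of $U$, we have $Z=\sum_i\xi_iw_i$, where $w_i\in\mathbb R^j$, $\sum_iw_iw_i^\top=I_j$ and $\|w_i\|\le\mu$.

Let $\hat\nu$ and $s_\nu^2$ be the characteristic function and variance of $\nu$. The characteristic function of $Z$ is $\prod_i\hat\nu(\langle w_i,z\rangle)$. Since $\nu$ is centered and bounded, and $\sum_i|\langle w_i,z\rangle|^3\le\mu\|z\|^3$, this product converges pointwise to $\exp(-s_\nu^2\|z\|^2/2)$.

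There is $c_\nu>0$ such that $|\hat\nu(t)|^2\le(1+c_\nu t^2)^{-1}$ for all real $t$. Near zero this follows from $s_\nu>0$. At infinity it follows from $\hat\nu(t)=O(1/|t|)$, since $\nu$ is a mixture of uniform laws. On the remaining compact set, $|\hat\nu|<1$.

Once $\mu^2\le1/(J+1)$, the numbers $\langle w_i,z\rangle^2$ are at most $\|z\|^2/(J+1)$, and they sum to $\|z\|^2$. Concavity of $x\mapsto\log(1+c_\nu x)$ then gives

$$
\prod_i|\hat\nu(\langle w_i,z\rangle)|\le\Big(1+\frac{c_\nu\|z\|^2}{J+1}\Big)^{-(J+1)/2}.
$$

The right side is integrable on $\mathbb R^j$. By dominated convergence and Fourier inversion, the density of $Z$ converges pointwise to that of $\mathcal N(0,s_\nu^2I_j)$. Scheffé's lemma gives convergence in total variation. The limit is symmetric, which proves the claim. ∎

**Parameters.** Take $\mu$ from Lemma 2 with $\varepsilon'=\varepsilon/2$. Choose $s_0$, obtain $t_0$, and then choose $\gamma$, so that

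$$
s_0\,(4J/\mu^2)^2\le\varepsilon/4,\qquad \gamma\,(16Jt_0^2/\mu^2)^2\le\varepsilon/4. \tag{5}
$$

**The reduction.** Let $\mathcal H$ be the space of vectors $b=(b_v)_{v\in\mathsf V}$, with $b_v\in\mathbb R^R$, such that

$$
\sum_{i\in\pi_{e,v}^{-1}(j)}b_{v,i}=\sum_{i\in\pi_{e,w}^{-1}(j)}b_{w,i}
\qquad\text{for all }e=\{v,w\}\text{ and }j\in[R']. \tag{6}
$$

The orthogonal projector $\Pi$ onto $\mathcal H$ is rational and computable in polynomial time.

Independently draw a uniform edge $e=\{v,w\}$, a uniform sign $\sigma$, and $\xi\sim\nu^{\otimes2R}$. Let $X\in(\mathbb R^R)^{\mathsf V}$ equal $\sigma\xi$ on the blocks $v,w$ and zero elsewhere. Draw $S$ from $H^\sigma$, and set $\Phi(X)=(1,\Pi X)$. Then

$$
\mathcal T=\{x\mapsto c+\langle b,x\rangle:\ c\in\mathbb R,\ b\in\mathcal H\}.
$$

The sign $\sigma$ is a function of $X$, because $\nu$ and its reflection have disjoint supports. Also $\mathbb E[\sigma\Phi(X)]=0$ by (4). Lemma 1(a) gives the properties common to both cases.

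**The Yes case.** Let $\ell$ satisfy every edge, and put $b_{v,i}=\frac12\mathbf 1\{i=\ell(v)\}$. Then $b\in\mathcal H$. For $u(x)=\langle b,x\rangle$, the variable $\sigma u(X)$ is the average of two independent draws from $\nu$. By (4), $|u(X)|\le\frac14$ and $\mathbb P(\sigma u(X)<h)\le40h$. Lemma 1(c) gives

$$
\delta\le100\kappa h=200A,\qquad \mathcal M_\star\le225\kappa^2h=225\kappa^3/D .
$$

**The No case.** Fix a $J$-index threshold $T$. Let $\mathcal B\subset\mathcal H$ be the span of the vectors defining its linear forms. For each vertex $v$ and edge $e=\{v,w\}$, put

$$
U_v=\{b_v:b\in\mathcal B\},\qquad U_e=\{(b_v,b_w):b\in\mathcal B\}.
$$

These spaces have dimension at most $J$. We show that $U_e$ is $\mu$-flat for most edges.

*Step 1: label lists.* For $s>0$, define

$$
L_v(s)=\{i:\ |a_i|\ge s\text{ for some }a\in U_v\text{ with }\|a\|_2\le1\}.
$$

The largest value of $a_i^2$ on the unit ball of $U_v$ is the $i$th diagonal entry of the projector onto $U_v$. These entries sum to $\dim U_v$, so $|L_v(s)|\le J/s^2$.

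Put $s_1=\mu/(4t_0)$. Call $e$ *clean* if $\pi_{e,v}$ is injective on $L_v(s_1)$ at both endpoints $v$. By property 4 and a union bound over pairs of labels and the two endpoints, the fraction of edges that are not clean is at most $\gamma(J/s_1^2)^2$. By (5), this is at most $\varepsilon/4$.

*Step 2: a clean edge that is not flat has matching labels.* Suppose that $e=\{v,w\}$ is clean and $U_e$ is not $\mu$-flat. After possibly exchanging $v$ and $w$, there are $b\in\mathcal B$ and a label $i$ such that

$$
\|b_v\|_2^2+\|b_w\|_2^2=1,\qquad |b_{v,i}|>\mu .
$$

Let $j=\pi_{e,v}(i)$. The other labels in the fiber $\pi_{e,v}^{-1}(j)$ lie outside $L_v(s_1)$, because $e$ is clean. Their coordinates have total absolute value at most $t_0s_1=\mu/4$. Both sides of (6) therefore exceed $3\mu/4$ in absolute value.

The fiber $\pi_{e,w}^{-1}(j)$ contains at most one label from $L_w(s_1)$. Since $\|b_w\|_2\le1$, its other labels again contribute at most $\mu/4$. So it contains a label $i'$ with $|b_{w,i'}|\ge\mu/2$. We have found $i\in L_v(\mu/2)$ and $i'\in L_w(\mu/2)$ with $\pi_{e,v}(i)=\pi_{e,w}(i')$.

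*Step 3: few such edges exist.* Label each vertex $v$ independently and uniformly from $L_v(\mu/2)$, and arbitrarily if this list is empty. Each edge from Step 2 is satisfied with probability at least $(\mu^2/4J)^2$. By property 2 and (5), these edges form a fraction at most $\varepsilon/4$. Together with Step 1, this shows that $U_e$ is $\mu$-flat for a fraction at least $1-\varepsilon/2$ of the edges.

*Step 4: the error on a flat edge.* Condition on such an edge. Then $T(X)$ is a function of the projection of $\sigma\xi$ onto $U_e$. Let $P_+$ and $P_-$ be the laws of $T(X)$ given $e$ and $\sigma=\pm1$. By Lemma 2, their common part $P_+\wedge P_-$ has mass at least $1-\varepsilon/2$. Lemma 1(b) gives

$$
\mathbb E[\operatorname{err}_\sigma(T(X))\mid e]
\ge\frac12\int(\operatorname{err}_++\operatorname{err}_-)\,d(P_+\wedge P_-)
\ge\kappa(1-\varepsilon/2).
$$

Averaging over the edges yields $\mathcal E(T)\ge\kappa(1-\varepsilon/2)^2\ge(1-\varepsilon)\kappa$. ∎

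### A.4 Proof of Corollary 1

Suppose such a learner exists. Run it on the instance produced by Theorem 1 with $\varepsilon/4$ in place of $\varepsilon$. In the Yes case, Markov's inequality gives $\mathcal E(T)\le(1-\varepsilon/2)\kappa$ with probability at least $\varepsilon/2$. In the No case, every output has $\mathcal E(T)\ge(1-\varepsilon/4)\kappa$.

The quantity $\mathcal E(T)=\mathbb E\operatorname{err}_\sigma(T(X))$ can be estimated to accuracy $\varepsilon\kappa/10$ from fresh draws of $(X,\sigma)$. Repeating the experiment $O(1/\varepsilon)$ times therefore decides satisfiability with bounded error.

It remains to check that the draws can be simulated. Given the discrete choices, each real number used is a rational affine function of independent uniform variables. Polynomially many of its digits are determined by polynomially many random bits, except with exponentially small probability. The whole procedure thus runs in randomized polynomial time. ∎

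### A.5 Proofs of Theorems 2 and 3

We use the standard pairwise correlation argument (Feldman et al., 2017). Let $P_0$ be a law under which $\sigma$ is uniform and independent of $X$. Inner products of functions are taken in $L^2(P_0)$.

**Lemma 3.** *Assume **H2**. For $v$ in a finite set $\mathcal V$, let $(X,\sigma)$ have density $1+\Delta_v$ with respect to $P_0$. Suppose that $\sigma$ is a function of $X$ under each of these laws, and draw $S$ from $H^\sigma$. Assume that $\|\Delta_v\|^2\le K$ and that $|\langle\Delta_v,\Delta_{v'}\rangle|\le\omega^2/2$ for $v\ne v'$, where $0<\omega<1$. For every $(q,\omega)$ SQ learner, there are $v\in\mathcal V$ and a valid oracle such that*

$$
\mathbb E\,\mathcal E(T)\ge\kappa(1-\omega)\Big(1-\frac{2K(q+1)}{\omega^2|\mathcal V|}\Big).
$$

*Proof.* Let $f(x,\sigma)$ take values in $[-1,1]$. Call $v$ *exceptional* for $f$ if $|\langle f,\Delta_v\rangle|>\omega$, and let $N_f$ be the number of such $v$. Summing the corresponding $\Delta_v$ with suitable signs and applying Cauchy–Schwarz gives

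$$
\omega^2N_f^2\le KN_f+\omega^2N_f^2/2 .
$$

Hence $N_f\le2K/\omega^2$.

A query $\phi$ has the same expectation as $f(x,\sigma)=\int\phi(x,s)\,dH^\sigma(s)$. Fix the learner's random seed and answer every query by its expectation under $P_0$. This produces at most $q$ functions $f$ and an output $T_0$. Add the function

$$
f_*(x,\sigma)=\min\{2,\operatorname{err}_\sigma(T_0(x))/\kappa\}-1 .
$$

Lemma 1(b) gives $\mathbb E_{P_0}f_*\ge0$. At most $2K(q+1)/\omega^2$ indices are exceptional for one of these $q+1$ functions.

Under the law indexed by $v$, let the oracle return the $P_0$-expectation whenever this is valid, and the true expectation otherwise. If $v$ is not exceptional, the learner outputs $T_0$, and

$$
\mathcal E(T_0)\ge\kappa(1+\mathbb E_vf_*)\ge\kappa(1-\omega).
$$

Averaging over the seed and a uniform $v$ proves the lemma. ∎

**Proof of Theorem 2.** Let $N=d-1$ and $\omega=d^{-1+c}$. Under $P_0$, let $X\sim\mathcal N(0,s_\nu^2I_N)$, where $s_\nu^2$ is the variance of $\nu$. Let $L$ be the density of $\nu$ with respect to $\mathcal N(0,s_\nu^2)$, which is a bounded function. For a unit vector $v$, define

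$$
\Delta_v(x,\sigma)=L(\sigma v^\top x)-1 .
$$

Under the corresponding law, $\sigma$ is uniform, $\sigma v^\top X\sim\nu$, and the component of $X$ orthogonal to $v$ is an independent centered Gaussian. So $\sigma$ is a function of $X$ and $\mathbb E[\sigma\Phi(X)]=0$. Lemma 1 with $u(x)=v^\top x$ and (4) give $\sqrt{2DA}=\kappa$ and $\delta\le50\kappa h=100A$.

By (4), $\nu$ and $\mathcal N(0,s_\nu^2)$ share their first three moments. The coefficients $a_j$ of $L-1$ in the orthonormal Hermite basis therefore vanish for $j\le3$. Put $K=\sum_ja_j^2\in(0,\infty)$, which does not depend on $d$. Then $\|\Delta_v\|^2=K$, and

$$
|\langle\Delta_v,\Delta_{v'}\rangle|=\Big|\sum_{j\ge4}a_j^2(v^\top v')^j\Big|\le K(v^\top v')^4 .
$$

Put $t^2=\omega/\sqrt{2K}$. Two independent uniform vectors in $\{\pm N^{-1/2}\}^N$ satisfy $|v^\top v'|>t$ with probability at most $2e^{-Nt^2/2}$. By a union bound, there are $\lfloor e^{Nt^2/4}\rfloor=\exp(\Theta(d^c))$ unit vectors with all pairwise inner products at most $t$ in absolute value.

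Lemma 3 applies to this family. With $q=\exp(d^{c/2})$, its lower bound tends to $\kappa$ as $d\to\infty$. ∎

**Proof of Theorem 3.** Let $\ell$ be the largest even integer such that

$$
(8er)^\ell e^{\ell/(8r)}\le D/\delta_0 . \tag{7}
$$

The assumption $D/\delta_0\ge(25r)^2$ ensures $\ell\ge2$. Maximality gives $e^{\ell/(8r)}\ge e^{-1/4}(D/\delta_0)^{\beta_r}$. Set $k=4r\ell$ and

$$
\kappa=\min\Big\{\frac\alpha4,\ \frac{1-\alpha}4,\ \frac{\delta_0}5e^{\ell/(8r)}\Big\}
\ge0.15\min\big\{\alpha,\ 1-\alpha,\ \delta_0(D/\delta_0)^{\beta_r}\big\}. \tag{8}
$$

Let $X$ be uniform on $\{\pm1\}^N$. Let $\Phi$ list the multilinear monomials of degree at most $\ell$, so that $d\le(N+1)^\ell$. For each $k$-subset $v$ of $[N]$, put $\sigma=\prod_{i\in v}X_i$. Since $k>\ell$, we have $\mathbb E[\sigma\Phi(X)]=0$.

Let $W$ count the negative coordinates of $X$ in $v$, so that $\sigma=(-1)^W$. Let $G$ be the polynomial of degree at most $\ell$ that equals $(-1)^w$ at the $\ell+1$ integers with $|w-k/2|\le\ell/2$. For $0\le w\le k$, Lagrange's formula gives

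$$
|G(w)|\le\sum_{j=0}^\ell\frac{k^\ell}{j!\,(\ell-j)!}=\frac{(2k)^\ell}{\ell!}\le(8er)^\ell .
$$

The function $u=hG(W)$ belongs to $\mathcal T$, and (7) and (8) give $|u|\le\frac15$. By Hoeffding's inequality,

$$
\mathbb P(\sigma u<h)\le\mathbb P(|W-k/2|>\ell/2)\le2e^{-\ell/(8r)} .
$$

Lemma 1(c) now gives $\delta\le5\kappa e^{-\ell/(8r)}\le\delta_0$.

The functions $\Delta_v(x,\sigma)=\sigma\prod_{i\in v}x_i$ are orthonormal under the uniform law $P_0$. There are $\binom Nk=\Theta(N^{4r\ell})$ of them, whereas $(q+1)/\omega^2\le2d^{3r}=O(N^{3r\ell})$. The bound in Lemma 3 therefore tends to $\kappa$ as $N\to\infty$. The theorem follows from (8), since $0.15>1/7$. ∎

### A.6 Proof of Proposition 2

**A polynomial test function.** Let $\mathsf T_k$ be the Chebyshev polynomial of odd degree $k$, and put

$$
\psi(u)=\frac1{2k}\int_0^u\Big(\frac{\mathsf T_k(s)}s\Big)^2ds .
$$

This is an odd, nondecreasing polynomial of degree $2k-1$. For $s\in[0,1]$, we have $|\mathsf T_k(s)|=|\sin(k\arcsin s)|$. This is at most $\min\{1,ks\}$, and it is at least $2ks/\pi$ when $s\le1/k$. Integrating gives

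$$
\tfrac15\min\{1,k|u|\}\le|\psi(u)|\le1\qquad\text{for }|u|\le1. \tag{9}
$$

**The rectifier.** Let $\Psi(t,x)=(t,\Phi(x))^{\otimes2k}$ and $w_1=0$. At step $i$, put $q_i(t,x)=\langle w_i,\Psi(t,x)\rangle$ and define $T_i(x)$ as follows.

- If $q_i(0,x)\ge0$, set $T_i(x)=0$.
- Otherwise, if $q_i(1,x)\le0$, set $T_i(x)=1$.
- In the remaining case, use bisection to find $T_i(x)\in[0,1]$ with $|q_i(T_i(x),x)|\le1$.

Set $z_i=\mathbf 1\{S_i\le T_i(X_i)\}-p$ and $w_{i+1}=w_i+z_i\Psi(T_i(X_i),X_i)$. Return $\hat\tau=T_I$, where $I$ is uniform on $[m]$. For fixed $k$, this takes polynomial time.

**Analysis.** In the first case $z_i=-p$ almost surely, and in the second case $z_i=\alpha$. So $z_iq_i(T_i(X_i),X_i)\le1$ in all three cases. Since $\|\Psi(t,x)\|^2\le4^k\|\Phi(x)\|^{4k}$ for $t\in[0,1]$, expanding $\|w_{i+1}\|^2$ and summing gives

$$
\mathbb E\|w_{m+1}\|^2\le m(2+4^kM^{4k}).
$$

Because $\Phi$ contains the constant feature, $M\ge1$ and we can write $\psi(t-\tau_0(x))=\langle a,\Psi(t,x)\rangle$ with $\|a\|\le C_k'M^{2k}$. Each $T_i$ is independent of $(X_i,S_i)$. For a fresh $X$, it follows that

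$$
\mathbb E\big[\psi(\hat\tau(X)-\tau_0(X))\,\epsilon_{\hat\tau}(X)\big]
=\frac1m\,\mathbb E\langle a,w_{m+1}\rangle\le\frac{C_kM^{4k}}{\sqrt m}. \tag{10}
$$

Put $\Gamma=|\epsilon_{\hat\tau}(X)-\epsilon_{\tau_0}(X)|$. The differences $\epsilon_{\hat\tau}-\epsilon_{\tau_0}$ and $\hat\tau-\tau_0$ never have opposite signs, and $\Gamma\le D|\hat\tau(X)-\tau_0(X)|$. By (9) and (10),

$$
\tfrac15\,\mathbb E\big[\Gamma\min\{1,k\Gamma/D\}\big]
\le\mathbb E\big[\psi(\hat\tau-\tau_0)(\epsilon_{\hat\tau}-\epsilon_{\tau_0})\big]\le b_m .
$$

Splitting at $\Gamma=D/k$ and applying Cauchy–Schwarz to the lower part gives $\mathbb E\Gamma\le5b_m+\sqrt{5Db_m/k}$. The result follows from $\mathbb E\,\mathcal E(\hat\tau)\le\mathcal E(\tau_0)+\mathbb E\Gamma$. ∎
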